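# Transformers as Noise-Optimal Multi-Task Classifiers: Dimension-Free Generalization Analysis of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study in-context classification by a one-layer Transformer with softmax attention and a ReLU perceptron, with all four weight matrices trained by SGD on the hinge loss. For $M_1$ relevant patterns, the guarantee of Li et al. (2023) needs a number of prompts polynomial in $M_1$ and input noise $O(1/M_1)$. We prove that, with suitable hyperparameters, the same algorithm succeeds with probability $1-\rho$ from $O(\log(1/\rho))$ prompts, even with batch size one. This number does not depend on the dimension, the numbers of patterns and tasks, or the target error. If the noise in the demonstrations is centered, the result holds at every noise level below the information-theoretic threshold, and two training tasks suffice. Fully adversarial noise may be a constant fraction of the signal. For spherically symmetric unimodal noise of any size, early-stopped SGD approaches the Bayes risk. The guarantees extend to patterns never seen in training.

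## 1 Introduction

A Transformer can often solve a new task from a few labeled examples placed in its input, with no change to its weights. This ability is called in-context learning (**ICL**) [4]. A standard way to study it is to train on prompts from a family of tasks and to test on fresh prompts [5].

Li et al. [1] analyzed such training when both the attention and the MLP are nonlinear. Their inputs combine one of $M_1$ relevant patterns, one of $M_2$ irrelevant patterns, and noise of norm at most $\tau$, where $M=M_1+M_2\ge M_1^2$. Their main theorem requires width $\Omega(M_1^2\log N)$, batch size $\Omega(M_1\log M_1)$, $\Theta(\sqrt M/\eta)$ steps of size $\eta$, at least $M_1$ training tasks, and $\tau=O(1/M_1)$. The extended version [2] covers unseen tasks. It has no additive noise, its cost remains polynomial in $M_1$, and error $\epsilon$ needs batches of size $\Omega(\epsilon^{-2})$. In a related low-noise model with a fixed value matrix, Bu et al. [3] need a number of steps proportional to $\log(1/\epsilon)$ times the number of relevant concepts.

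We keep the architecture, the loss, the form of the initialization and the algorithm of [1], and we make three contributions.

First, we remove both the number of patterns and the target error from the sample complexity. The guarantee covers every batch size and every iterate after a burn-in, and the MLP has logarithmic width.

Second, we determine how much centered noise can be tolerated. If patterns have norm $\beta$ and coefficient at least $\lambda_*$, training succeeds for every $\tau<\lambda_*\beta/\sqrt2$. At $\tau=\lambda_*\beta/\sqrt2$ there are instances on which every predictor fails. We also prove near-optimal risk above this threshold.

Third, we identify a mechanism that needs no feature selection. The initial attention already computes an informative vote over the labels in the prompt, and SGD only has to learn to read it. The main difficulty is to show that the MLP does not come to rely on the training patterns. We resolve it with a reflection supermartingale and two sign inequalities for the tangent kernel.

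**Notation:** $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. The matrix norm $\|\cdot\|$ is the operator norm.

## 2 Problem Formulation

A prompt $P$ consists of $l$ demonstrations $p_i=(x_i,y_iq)\in\mathbb R^{d_{\mathcal X}+d_{\mathcal Y}}$, with $y_i\in\{\pm1\}$, and a query $p_{l+1}=(x_{l+1},0)$ whose label is $y\in\{\pm1\}$. The network is

$$F(\Psi;P)=\sum_{r=1}^m a_r\,\mathrm{Relu}\Big(\Big[W_OW_V\sum_{i=1}^l\pi_ip_i\Big]_r\Big),\qquad \pi_i=\frac{e^{\langle W_Kp_i,W_Qp_{l+1}\rangle}}{\sum_{j=1}^le^{\langle W_Kp_j,W_Qp_{l+1}\rangle}}. \tag{1}$$

The matrices $W_Q,W_K$ have $m_a$ rows, $W_V$ has $m_b$ rows, and $W_O\in\mathbb R^{m\times m_b}$, where $m_a,m_b\ge d_{\mathcal X}+d_{\mathcal Y}$.

**Training Algorithm.** The diagonal entries of $W_V^{(0)}$ and the first $d_{\mathcal X}$ diagonal entries of $W_Q^{(0)},W_K^{(0)}$ equal $\delta$. Their other entries are zero. The entries of $W_O^{(0)}$ are i.i.d. $\mathcal N(0,\xi^2)$. The $a_r$ are i.i.d. uniform on $\{\pm1/m\}$ and stay fixed. We run $T$ steps of SGD on the loss $\max\{0,1-yF\}$, with one step size $\eta$ for $\Psi=(W_Q,W_K,W_V,W_O)$:

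$$\Psi^{(t+1)}=\Psi^{(t)}+\frac\eta B\sum_{n\in\mathcal B_t}\mathbb 1\big[y^nF(\Psi^{(t)};P^n)<1\big]\,y^n\,\nabla F(\Psi^{(t)};P^n). \tag{2}$$

Each batch $\mathcal B_t$ holds $B$ fresh samples from a law $\mathcal D_{tr}$, so $N=BT$. We take $\mathrm{Relu}'(0)=0$.

For a test law $\mathcal D$, fixed before training, define

$$\mathcal E_0(\Psi;\mathcal D)=\Pr(yF\le0),\qquad \mathcal E_1(\Psi;\mathcal D)=\Pr(yF<1).$$

These are the classification error and the probability of a nonzero hinge loss. In general neither can vanish at a finite prompt length (Proposition 2). We therefore read "zero generalization error" in [1] as zero loss with high probability over the prompt, in line with equation (37) of that paper.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Dimension-Free Sample Complexity.** The number of training prompts is governed by the margin $\gamma$ of the initial attention vote. A smaller target error calls for logarithmically longer prompts and wider layers, but for no further prompts.

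**P2. The Exact Noise Threshold.** Averaging over demonstrations removes centered noise. Only the noise in the query remains, and it is harmless until the two classes overlap.

**P3. Generalization Without Feature Selection.** The key and query matrices barely move, and the MLP learns to follow the label coordinate. The learned rule therefore transfers to new tasks and new patterns.

### 3.2 Training Data Modeling

The patterns $\mu_1,\dots,\mu_{M_1},\nu_1,\dots,\nu_{M_2}$ are orthogonal, with $M_1\ge3$. They and $q$ have norm $\beta\ge1$. Each input has the form

$$x_i=\lambda_i\mu_{j_i}+\kappa_i\nu_{k_i}+n_i,\qquad 0<\lambda_*\le\lambda_i\le1,\quad|\kappa_i|\le1,\quad\|n_i\|\le\tau. \tag{3}$$

A task is an ordered pair $(a,b)$ with $a\ne b$. Given the task, the pairs $(j_i,y_i)$, $i\le l$, are i.i.d. They equal $(a,+1)$ and $(b,-1)$ with probability $\alpha/2$ each, where $\alpha\in(0,1)$. Otherwise $j_i$ is uniform on the remaining patterns and $y_i$ is a fair sign. The label $y$ is an independent fair sign. The query has pattern $a$ if $y=1$ and pattern $b$ otherwise.

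The data model of [1] does not specify the law of the remaining variables. We treat two cases.

**Model I (centered).** Given the task, the demonstrations are i.i.d., and $\mathbb E[x_i\mid a,b,j_i,y_i]=\bar\lambda\mu_{j_i}$ for a constant $\bar\lambda\in[\lambda_*,1]$. The variables $\lambda,\kappa,k,n$ of the query are arbitrary and may depend on the demonstrations.

**Model II (adversarial).** The indices $k_1,\dots,k_{l+1}$ are i.i.d. uniform on $[M_2]$, independently of the task, the relevant patterns and the labels. An adversary sees all of these and then chooses every $\lambda_i,\kappa_i,n_i$ subject to (3).

We call $\mathcal D_{tr}$ **balanced** if each relevant pattern belongs to the sampled task with probability $2/M_1$. This holds for a uniform draw from the $M_1$ training tasks of [1].

We call $\mathcal D_{tr}$ **symmetric** if it is unchanged when $y_1,\dots,y_l,y$ are all negated. An example is the uniform law on the two tasks $(1,2),(2,1)$, with the remaining variables independent of the task and labels.

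### 3.3 In-Domain Generalization with Sample Complexity Analysis

Fix $\epsilon,\rho\in(0,1/2)$ and $\Delta\in(0,\lambda_*]$, and set

$$R=\max\{3\beta,2\beta+\tau\},\qquad\sigma=\delta R,\qquad\omega=\sigma\xi,\qquad h=\frac{\eta R^2\xi^2m_b}{m},$$

$$\Gamma=\alpha\lambda_*\Delta\,(\beta/R)^3,\qquad\Lambda=\log\frac N{\rho\epsilon}.$$

The quantity $h$ is the effective step size. For a margin $\gamma\in(0,1/4]$, we require

$$\omega\ge C\gamma^{-8},\qquad m\ge C\omega^2\gamma^{-8}\Lambda,\qquad m_b\ge C(1+\sigma)^4\gamma^{-12}m^2. \tag{4}$$

Since $m_b\ge M$, the last condition is automatic for large $M$ when the other quantities are polylogarithmic in $M$.

**Theorem 1 (In-Domain Generalization).** *Let $\sigma^2\le c\Gamma$, $\gamma=\sigma^2\Gamma/4$ and $L=\log(N/\rho)$. Assume (4) and $l\ge C\gamma^{-4}\Lambda$. Assume also one of the following.*

*(i) $\mathcal D_{tr}$ and $\mathcal D$ follow Model I with $\tau\le(\lambda_*-\Delta)\beta/\sqrt2$, and $\mathcal D_{tr}$ is symmetric.*

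*(ii) $\mathcal D_{tr}$ and $\mathcal D$ follow Model II with $\tau\le c\gamma^2\beta$ and $M_1,M_2\ge C\gamma^{-4}$. Moreover, $\mathcal D_{tr}$ is balanced and $M_1\ge2N$.*

*The distribution of tasks under $\mathcal D$ is arbitrary. Each statement below holds with probability at least $1-\rho$.*

*(a) If $h\le c\gamma^4$ and $h/B\le c\gamma^{10}/L$, then $\mathcal E_0(\Psi^{(t)};\mathcal D)\le\epsilon$ for all $t$ with $1/h\le t\le T$.*

*(b) If $T=1$, $h=30\gamma^{-2}$ and $B\ge C\gamma^{-4}L$, then $\mathcal E_1(\Psi^{(1)};\mathcal D)\le\epsilon$.*

*(c) If $h\le1$, then, even without symmetry, balance or the condition $M_1\ge2N$,*

$$\frac1T\sum_{t<T}\mathcal E_1(\Psi^{(t)};\mathcal D_{tr})\le\frac{24}{\gamma^2hT}+\frac{2\log(2/\rho)}N .$$

**Remark 1.** Let $\alpha,\lambda_*,\Delta$ be constants and take $\sigma^2=c\Gamma$. Then $\gamma$ is a constant. Part (a) gives error $\epsilon$ with

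$$B=1,\qquad N=O(\log(1/\rho)),\qquad m,\ l=O\big(\log(1/(\rho\epsilon))\big).$$

Part (b) gives zero hinge loss outside probability $\epsilon$, from a sample of the same order. The loss never exceeds $3\omega\sqrt{m_b}$ (Lemma 4). Replacing $\epsilon$ by $\epsilon/(3\omega\sqrt{m_b})$ in (b) therefore bounds the expected hinge loss by $\epsilon$ without changing $N$.

Theorem 1 uses a small $\delta$, and its prompt length depends on $\alpha$ more strongly than in [1]. The next theorem removes both restrictions in the regime $\beta\to\infty$ assumed there.

**Theorem 2 (Fixed Initialization and Short Prompts).** *Let $\mathcal D_{tr}$ and $\mathcal D$ follow Model II, with $\mathcal D_{tr}$ balanced. Assume (4) with $\gamma=\lambda_*/4$, and*

$$\tau\le c\lambda_*^2\beta,\quad \delta^2\beta^2\lambda_*^2\ge C\log\frac2{\alpha\lambda_*},\quad l\ge\frac{C\Lambda}\alpha,\quad M_1\ge2N,\quad M_2\ge\frac{8Nl}\rho .$$

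*Then (a)–(c) hold with $L=\log(Nl/\rho)$ and with $\epsilon+l/M_2$ in place of $\epsilon$.*

**Remark 2.** Take the regime of [1]: $\alpha,\lambda_*,\delta$ fixed, $\beta=\Theta(\log\log M_1)$, $M\ge M_1^2$, and $M_1$ large. With $\rho=\epsilon=1/M_1$, Theorem 2 gives error $O(1/M_1)$ and compares with [1] as follows.

| | Theorem 1 of [1] | Theorem 2 |
|---|---|---|
| Training prompts | $\Omega(\eta^{-1}M_1\sqrt M\log M_1)$ | $O(\log M_1)$ |
| Batch size | $\Omega(M_1\log M_1)$ | $1$ |
| Width $m$ | $\Omega(M_1^2\log N)$ | $O(\log M_1)$ |
| Noise $\tau$ | $O(1/M_1)$ | $c\lambda_*^2\beta$ |
| Prompt length | $\Omega(\alpha^{-1}\log M)$ | $O(\alpha^{-1}\log M_1)$ |
| Test tasks | training tasks | arbitrary |

### 3.4 What Does Training Change?

**Proposition 1.** *On the events of Theorems 1 and 2, for every $t\le T$,*

$$\|W_Q^{(t)}-W_Q^{(0)}\|,\ \|W_K^{(t)}-W_K^{(0)}\|\le\delta(1+\sigma)^2m^{3/2}/m_b .$$

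*If $h\le1$, at most $12B/(\gamma^2h)$ training prompts cause an update.*

By (4), the first bound is at most $\delta/\sqrt m$. The growth of attention on relevant patterns described in [1, Proposition 1], which concerns a much wider MLP, is thus not necessary for generalization. Our proofs rely on the diagonal initialization of [1] and on the choice of scales in (4).

### 3.5 Does the Model Transfer to Patterns It Has Never Seen?

**Theorem 3 (Out-of-Domain Generalization).** *Parts (a) and (b) of Theorems 1 and 2 remain true when $\mathcal D$ is built from another orthogonal family $\{\mu'_j\}_{j\le M_1'}\cup\{\nu'_k\}_{k\le M_2'}$ of vectors of norm $\beta$, with these provisions.*

- *In Theorem 1(i), assume $\langle\mu_j',\mu_k\rangle\ge0$ for all $j,k$.*
- *In Theorem 1(ii), assume $M_1',M_2'\ge C\gamma^{-4}$.*
- *In Theorem 2, the error bound is $\epsilon+l/M_2'$.*

In [1, 2], the test patterns must be suitable combinations of the relevant training patterns. Here they may be orthogonal to all of them. In Model II their directions are unrestricted.

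### 3.6 Can the Model Tolerate More Noise?

**Proposition 2.** *Let the tasks $(1,2)$ and $(2,1)$ be equally likely.*

*(a) If $\tau\ge\lambda_*\beta/\sqrt2$, there is a symmetric instance of Model I on which every predictor has error at least $1/4$, for every $l$.*

*(b) Even if $x_i=\mu_{j_i}$ for all $i$, every predictor has error at least $(1-\alpha)^l/2$.*

The noise threshold in Theorem 1(i) is therefore exact. For $\alpha\le1/2$, the order $\alpha^{-1}\log(1/\epsilon)$ of the prompt length in Theorem 2 is also necessary. Above the threshold, the right benchmark is the Bayes risk.

**Theorem 4 (Arbitrary Noise Level).** *Let $\tau<\infty$ be arbitrary. Under both $\mathcal D_{tr}$ and $\mathcal D$, let the tuples $(\lambda_i,\kappa_i,k_i,n_i)$, $i\le l+1$, be i.i.d. and independent of the task, the relevant patterns and the labels, with $\mathbb E[\kappa_i\nu_{k_i}]=0$. Let $n_i$ be independent of $(\lambda_i,\kappa_i,k_i)$, with a density that is a nonincreasing function of $\|n_i\|$. Let $\mathcal D_{tr}$ be symmetric.*

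*Take $\Delta=\epsilon\lambda_*/8$, $\sigma^2\le c\Gamma^3$, $\gamma=\sigma^2\Gamma/4$ and $h=1/T$. Assume (4), $l\ge C\gamma^{-4}\Lambda$ and $N\ge C\gamma^{-4}\log(1/\rho)$. Then, with probability at least $1-\rho$,*

$$\mathcal E_0(\Psi^{(T)};\mathcal D)\le\mathcal E^*+\epsilon,$$

*where $\mathcal E^*$ is the least error on $\mathcal D$ of a predictor that is told the task.*

In Theorem 4, the sample size is polynomial in $1/\epsilon$ and $\tau/\beta$. It is still independent of $M_1$ and $M_2$.

## 4 Conclusion and Future Works

SGD can train the nonlinear Transformer of [1] from a number of prompts that does not grow with the number of patterns, up to the largest level of centered noise that any method can tolerate. Our powers of $1/\gamma$ are large, and we have not optimized them. The exact threshold for fully adversarial noise remains open. So does the behavior near the threshold when the attention weights move substantially.

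## References

[1] H. Li, M. Wang, S. Lu, H. Wan, X. Cui, and P.-Y. Chen. Transformers as multi-task feature selectors: Generalization analysis of in-context learning. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

[2] H. Li, M. Wang, S. Lu, X. Cui, and P.-Y. Chen. How do nonlinear Transformers learn and generalize in in-context learning? *ICML*, 2024.

[3] D. Bu, W. Huang, A. Han, A. Nitanda, T. Suzuki, Q. Zhang, and H.-S. Wong. Provably Transformers harness multi-concept word semantics for efficient in-context learning. *NeurIPS*, 2024.

[4] T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

[5] S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can Transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

[6] Y. Huang, Y. Cheng, and Y. Liang. In-context convergence of Transformers. arXiv:2310.05249, 2023.

[7] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

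[8] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[9] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

[10] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[11] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[12] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive*, 2023.

[15] J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: A mean-field view. arXiv:2405.19995, 2024.

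[16] A. Nitanda and T. Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS*, 2019.

[17] S. Frei and G. Vardi. Trained Transformer classifiers generalize and exhibit benign overfitting in-context. *ICLR*, 2025.

[18] W. Shen, R. Zhou, J. Yang, and C. Shen. On the training convergence of Transformers for in-context classification of Gaussian mixtures. arXiv:2410.11778, 2024.

[19] D. Yoon and C. Yun. Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209, 2026.

[20] S. Kumano. Adversarially trained linear Transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.

[21] J. Deng, D. Sow, S. Lin, and Y. Liang. Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448, 2026.

[22] J. Turnbull and J. Simon. You don't need feature learning to do in-context learning. arXiv:2611.13431, 2026.

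[23] L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi, and S. Shakkottai. In-context learning with Transformers: Softmax attention adapts to function Lipschitzness. arXiv:2402.11639, 2024.

## A Proof of the main theorems

We begin with notation and the key lemmas, which are proved in Appendix B. From here on, $O(\cdot)$ hides absolute constants only.

Divide all tokens and patterns by $R$. Then $\|p_i\|\le1$, and the patterns have norm $\hat\beta=\beta/R$. Put $K=RW_K$, $Q=RW_Q$ and $V=RW_V$. The network is unchanged, and these three matrices have initial scale $\sigma$ and step size $\eta R^2$. Set

$$A_*=30\gamma^{-2},\qquad\zeta=10^{-4}\gamma^4,\qquad w=h/B.$$

From now on $\pi_i$ denotes the *initial* attention weights. Let $e=(0,q/\|q\|)$ and write

$$z=z(P)=\sum_i\pi_ip_i=(\bar x,0)+ve .$$

For $P^n$ we write $z_n,\bar x_n,v_n$. Negating the labels of $P$ replaces $z$ by $Sz=z-2ve$. We use two properties, both invariant under negating all labels.

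- A labeled prompt is **good** if $yv\ge\gamma$ and $\|\bar x\|\ge\gamma$.
- It is **aligned** with a vector $\bar\mu\ne0$ if $\|z-(\bar\mu,0)\|\le\|\bar\mu\|/4$.

Let $g$ be a standard Gaussian vector. In the Hilbert space of square-integrable vector-valued functions of $g$, define $\Phi(z)(g)=z\,\mathbb 1[\langle g,z\rangle>0]$. Then $\|\Phi(z)\|^2\le1/2$, and

$$\mathcal K(z,z'):=\langle\Phi(z),\Phi(z')\rangle=\langle z,z'\rangle H(z,z'),\qquad H(z,z')=\frac{\pi-\angle(z,z')}{2\pi}.$$

Here $H(z,z')=\Pr(\langle g,z\rangle>0,\langle g,z'\rangle>0)$, which is zero if either vector vanishes. Put $\mathcal K^o(z,z')=\frac12(\mathcal K(z,z')-\mathcal K(Sz,z'))$.

For $n\in\mathcal B_t$, let $t(n)=t$ and $c_n=w\,\mathbb 1[y^nF(\Psi^{(t)};P^n)<1]$. These coefficients come from the actual network. Define

$$A_t=\sum_{t(n)<t}c_n,\qquad\theta_t=\sum_{t(n)<t}c_ny^n\Phi(z_n),\qquad f_t(z)=\langle\theta_t,\Phi(z)\rangle .$$

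The map $\theta(g)\mapsto S\theta(Sg)$ is a unitary involution that sends $\Phi(z)$ to $\Phi(Sz)$. A superscript $e$ denotes the orthogonal projection onto its fixed space. In particular $\Phi^e(z)=\frac12(\Phi(z)+\Phi(Sz))$, and

$$f_t(z)=\sum_{t(n)<t}c_ny^n\mathcal K^o(z_n,z)+\langle\theta_t^e,\Phi(z)\rangle. \tag{5}$$

Besides the Hoeffding and Chernoff bounds, we use the following standard facts.

**Lemma 1** (see [12, 13] for (a)–(c)).

*(a) The average of $k$ independent Hilbert-space vectors of norm at most 1 is within $(1+\sqrt{2u})/\sqrt k$ of its mean with probability at least $1-e^{-u}$.*

*(b) A 1-Lipschitz function of $g$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.*

*(c) For $m\le m_b$, all singular values of an $m\times m_b$ standard Gaussian matrix are within $2\sqrt m$ of $\sqrt{m_b}$ with probability at least $1-2e^{-m/2}$.*

*(d) (Ville's inequality.) A nonnegative supermartingale started at 1 ever exceeds $e^u$ with probability at most $e^{-u}$.*

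Let $\epsilon'=\rho\epsilon/(16N)$ and

$$\varphi=\langle\mu_a-\mu_b,x_{l+1}\rangle/\hat\beta^2,\qquad\vartheta=\sigma^2\alpha\bar\lambda\hat\beta^3/2 .$$

When $\gamma=\sigma^2\Gamma/4$, we have $\vartheta\Delta\ge2\gamma$.

**Lemma 2 (Initial attention).**

*(a) In Model I, let $\sigma^2\le c\Gamma$, $\gamma=\sigma^2\Gamma/4$ and $l\ge C\gamma^{-4}\Lambda$. Given the task, there is an event of probability at least $1-\epsilon'$, determined by the demonstrations, on which the following hold. We have $|v-\vartheta\varphi|\le C_0\sigma^4$ for an absolute constant $C_0$, and $\|\bar x\|\ge\gamma$. The prompt is aligned with a nonnegative combination of the $\mu_j$. If $\tau\le(\lambda_*-\Delta)\beta/\sqrt2$, the prompt is good.*

*(b) In Theorem 1(ii), with probability at least $1-\epsilon'$, the prompt is good and $\bar x$ is within $\gamma^2/100$ of the span of $J=\{\mu_a,\mu_b\}$.*

*(c) In Theorem 2, the same holds with $J=\{\mu_a,\mu_b,\nu_{k_1},\dots,\nu_{k_l}\}$ and probability at least $1-\epsilon'-l/M_2$.*

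The rows of $W_O^{(0)}V^{(0)}$ are $\omega g_r$, where the $g_r$ are independent standard Gaussian vectors. Put $\iota=\zeta/(4\omega)$, $\chi=2A_*/\omega$ and $\epsilon_b=\sqrt{m/m_b}$. A list of prompts is **regular** if the following hold for all $P,P'$ in it, with $z=z(P)$ and $z'=z(P')$.

- (R1) $\|W_O^{(0)}W_O^{(0)\top}/(\xi^2m_b)-I\|\le5\epsilon_b$.
- (R2) $|\sum_ra_r\mathrm{Relu}(\langle g_r,z\rangle)|\le\iota$.
- (R3) If $z\ne0$, at most $\chi m$ indices $r$ satisfy $|\langle g_r,z\rangle|\le\chi\|z\|$.
- (R4) The fraction of $r$ with $\langle g_r,z\rangle>0$ and $\langle g_r,z'\rangle>0$ is within $\iota$ of $H(z,z')$.
- (R5) $\sum_i\pi_i|\langle g_r,p_i\rangle|\le2\sqrt m$ for every $r$.

Lemmas 3–6 assume (4).

**Lemma 3.** *A fixed list of $k$ prompts is regular with probability at least $1-Ck^2e^{-cm\iota^2}$.*

**Lemma 4 (Joint dynamics).** *Suppose that a regular list contains the training prompts, that $\|z_n\|\ge\zeta$ for all $n$, and that $A_t\le A_*$. Then*

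$$|F(\Psi^{(t)};P)-f_t(z(P))|\le\zeta$$

*for every $P$ in the list with $\|z(P)\|\ge\zeta$. Moreover, $K$ and $Q$ have moved by at most $\sigma(1+\sigma)^2m^{3/2}/m_b$, and $|F(\Psi^{(t)};P)|\le2\omega\sqrt{m_b}$ for every prompt $P$.*

**Lemma 5.** *If $h\le1$ and the training prompts are good and form a regular list, then $A_t\le12\gamma^{-2}$ and $\|\theta_t\|^2\le3A_t$ for all $t\le T$.*

**Lemma 6 (Reflection).** *Let $\mathcal D_{tr}$ be symmetric, $h\le\zeta$, and $w\le\zeta^2\gamma^2/(36\log(4/\rho))$. Condition on the initialization and on each training sample up to negation of its labels. Suppose that the samples are good and that they and their negations form a regular list. Then, with probability at least $1-\rho/4$, we have $\|\theta_t^e\|^2\le3\zeta A_t$ for all $t\le T$ with $A_t\ge1$.*

**Lemma 7 (Kernel inequalities).** *For any two prompts:*

*(a) $|\mathcal K^o(z,z')|\le|v|$.*

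*(b) If they are aligned with $\bar\mu,\bar\mu'$ and $\langle\bar\mu,\bar\mu'\rangle\ge0$, then $\mathcal K^o(z,z')=\varkappa vv'$ for some $\varkappa\ge1/14$.*

*(c) If both are good, then $yy'\mathcal K(z,z')\ge\gamma^2/14-|\langle\bar x,\bar x'\rangle|$.*

### A.1 Proof of Theorems 1 and 2

**Two events.** Let $G_1$ be the event that all training prompts are good and have the additional property in Lemma 2. In Model I this is alignment with a nonnegative combination of the $\mu_j$. In Model II it is closeness to the span of $J_n$. A union bound gives $\Pr(G_1)\ge1-\rho/4$.

For a test prompt $P$, consider the list formed by $P$, the training prompts and their negations. This list is independent of the initialization. By Lemma 3 and (4), it is irregular with probability at most $\rho\epsilon/8$. By Markov's inequality, there is an event $G_2$ of probability at least $1-\rho/4$ on which the list is regular for all $P$ outside a set of $\mathcal D$-measure $\epsilon/2$. In particular, on $G_2$ the training prompts and their negations form a regular list. In Model I, neither event depends on the signs left random in Lemma 6.

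Work on $G_1\cap G_2$. Lemma 4 applies at every iterate. In (a) and (c) this follows from Lemma 5, and in (b) from $A_1\le h=A_*$.

Whenever $A_t\le1$, every training prompt has $|F|\le A_t/2+\zeta<1$, so $A_{t+1}=A_t+h$. Hence $A_t\ge1$ for $t\ge1/h$ in (a), and $A_1=A_*$ in (b).

**Parts (a) and (b).** Fix a test prompt whose list is regular and which satisfies the conclusions of Lemma 2. The excluded prompts have measure at most $\epsilon$, or $\epsilon+l/M_2$ in Theorem 2. We will show that, on one further event of probability at least $1-\rho/4$ that does not involve the test prompt,

$$yf_t(z)\ge A_t\gamma^2\Big(\frac1{14}-\frac1{50}\Big)\ge\frac{A_t\gamma^2}{20}. \tag{6}$$

By Lemma 4, this gives $yF\ge\gamma^2/20-\zeta>0$ in (a) and $yF\ge3/2-\zeta>1$ in (b).

*Model I.* Nonnegative combinations of the $\mu_j$ have nonnegative inner products. So (5) and Lemma 7(b) give

$$yf_t(z)\ge A_t\gamma^2/14-\|\theta_t^e\|.$$

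In (a), Lemma 6 gives $\|\theta_t^e\|\le\sqrt{3\zeta}\,A_t\le A_t\gamma^2/50$. In (b), $\theta_1^e/A_1$ is the average of the $B$ independent vectors $y^n\Phi^e(z_n)$, which have mean zero by symmetry. Lemma 1(a) gives the same bound. This proves (6).

*Model II.* Each $\mu_j$ lies in $J_n$ with probability $2/M_1$, independently over $n$. Since $2N\le M_1$, the probability that some $\mu_j$ lies in $k$ or more of the sets $J_n$ is at most

$$M_1(2N/M_1)^k/k!\le2N/k!.$$

In Theorem 2, the corresponding probability for the irrelevant patterns is at most $Nl/k!$. So, with probability at least $1-\rho/4$, every pattern lies in at most $k_*=O(L)$ of the sets.

Let $\Pi_n$ be the orthogonal projection onto the span of $J_n$. The patterns are orthogonal, so $\sum_n\|\Pi_n\bar x\|^2\le k_*$. Also, $|\langle\bar x_n,\bar x\rangle|\le\gamma^2/100+\|\Pi_n\bar x\|$. By Cauchy–Schwarz and $\sum_{t(n)<t}c_n^2=wA_t$,

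$$\sum_{t(n)<t}c_n|\langle\bar x_n,\bar x\rangle|\le\frac{A_t\gamma^2}{100}+\sqrt{wA_tk_*}\le\frac{A_t\gamma^2}{50}.$$

The last step uses $w/A_t\le c\gamma^{10}/L$ in (a) and $w/A_1=1/B$ in (b). Lemma 7(c) now gives (6).

**Part (c).** Let $I_n=c_n/w$. Its conditional mean given the past is $\bar I_n=\mathcal E_1(\Psi^{(t(n))};\mathcal D_{tr})$. We have $\mathbb E[e^{-I_n}\mid\text{past}]=1-(1-e^{-1})\bar I_n\le e^{-\bar I_n/2}$. By Lemma 1(d), with probability at least $1-\rho/2$,

$$\sum_n\bar I_n\le2\sum_nI_n+2\log(2/\rho).$$

Lemma 5 gives $\sum_nI_n=A_T/w\le12B/(\gamma^2h)$. Divide by $N$. ∎

### A.2 Proof of Proposition 1

The first claim is the bound on $K$ and $Q$ in Lemma 4, divided by $R$. The second is the bound on $\sum_nI_n$ just obtained. ∎

### A.3 Proof of Theorem 3

Lemma 2 applies to the new orthogonal family, and Lemma 3 applies to any prompts. In Model II, Section A.1 uses nothing about the test prompt except regularity and goodness. In Model I, it also needs a nonnegative inner product between a nonnegative combination of the $\mu'_j$ and one of the $\mu_k$. This follows from the hypothesis. ∎

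### A.4 Proof of Proposition 2

(a) Take $\lambda_i=\lambda_*$, $\kappa_i=0$ and $n_i=\pm\lambda_*(\mu_1-\mu_2)/2$ with independent fair signs. Before rescaling, $\|n_i\|=\lambda_*\beta/\sqrt2$. With probability $1/2$ the query is $\lambda_*(\mu_1+\mu_2)/2$. Given this event and the demonstrations, $y$ is a fair sign.

(b) With probability $(1-\alpha)^l$, no demonstration has pattern 1 or 2. Given such a prompt, the two tasks are equally likely, and they assign opposite labels to the query. ∎

### A.5 Proof of Theorem 4

**The Bayes rule.** For all $\lambda,\kappa,k$,

$$\|x-\lambda\mu_b-\kappa\nu_k\|^2-\|x-\lambda\mu_a-\kappa\nu_k\|^2=2\lambda\langle\mu_a-\mu_b,x\rangle .$$

Given the task, the demonstrations are independent of $(x_{l+1},y)$. Hence $\psi=\mathbb E[y\mid a,b,P]$ depends only on the task and the query. Since the noise density is radially nonincreasing, $\psi\varphi\ge0$. Thus $\mathrm{sign}(\varphi)$ has error $\mathcal E^*$.

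We have $y\varphi=\lambda_{l+1}+Z$, where $Z$ is independent of $\lambda_{l+1}$ and has an even density that is nonincreasing on $[0,\infty)$. Such a density is at most $1/(2u)$ at $u>0$. Therefore

$$\mathbb E[\psi\varphi\mid a,b]\ge\lambda_*,\qquad\Pr(|\varphi|\le s)\le2s/\lambda_*\quad\text{for }s\le\lambda_*/2. \tag{7}$$

**The population predictor.** Call a prompt *typical* if it lies in the event of Lemma 2(a). Let $\vartheta$ refer to $\mathcal D_{tr}$, and put $s=C_0\sigma^4/\vartheta$. Then

$$s\le2C_0\sigma^2\Delta/\Gamma\le\Delta/2 .$$

Fix a typical test prompt with $\varphi\ge\Delta$. By Lemma 2(a), it has $v\ge2\gamma-C_0\sigma^4\ge\gamma$. By symmetry of $\mathcal D_{tr}$,

$$\bar f(z):=\mathbb E[y^n\mathcal K(z_n,z)]=\mathbb E[y^n\mathcal K^o(z_n,z)]=\mathbb E[\psi_n\mathcal K^o(z_n,z)].$$

For a typical training prompt, we claim that

$$\psi_n\mathcal K^o(z_n,z)\ge\frac{v\vartheta}{14}(\psi_n\varphi_n-s)-2\vartheta s\,\mathbb 1[|\varphi_n|\le s]. \tag{8}$$

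If $|\varphi_n|>s$, then $v_n$ has the sign of $\varphi_n$, so $\psi_nv_n\ge0$. Lemma 7(b) and $|v_n-\vartheta\varphi_n|\le\vartheta s$ then give (8). If $|\varphi_n|\le s$, the first term on the right is nonpositive, and Lemma 7(a) applies with $|v_n|\le2\vartheta s$.

Given the task, typicality is independent of the query and has probability at least $1/2$. Atypical prompts contribute at least $-\epsilon'$. So (7) and (8) give

$$\bar f(z)\ge\frac{v\vartheta\lambda_*}{56}-\frac{4\vartheta s^2}{\lambda_*}-\epsilon'\ge\frac{\gamma^2}{28}-\frac{8C_0^2\sigma^6}\Gamma-\epsilon'\ge\frac{\gamma^2}{50}.$$

The last step uses $\gamma^2=\sigma^4\Gamma^2/16$, $\sigma^2\le c\Gamma^3$ and $\epsilon'\le1/N$. Since $\bar f(Sz)=-\bar f(z)$, the same argument gives $\bar f(z)\le-\gamma^2/50$ for typical test prompts with $\varphi\le-\Delta$.

**The trained network.** With probability at least $1-\rho/2$, all training prompts are typical and the event $G_2$ of Section A.1 holds. Since $A_t\le hT=1$, Lemma 4 applies and every sample causes an update. Thus $\theta_T=\frac1N\sum_ny^n\Phi(z_n)$.

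By Lemma 1(a), this average is within $\gamma^2/100$ of its mean with probability at least $1-\rho/4$. Lemma 4 then shows that $F$ has the sign of $\varphi$ on every typical test prompt with a regular list and $|\varphi|\ge\Delta$. By (7), the other test prompts have measure at most $\epsilon'+\epsilon/2+2\Delta/\lambda_*\le\epsilon$. ∎

## B Proof of key lemmas

### B.1 Proof of Lemma 2

Write $\mathrm{avg}$ for the average over $i\le l$. The initial logits are $\ell_i=\sigma^2\langle x_i,x_{l+1}\rangle$. In (a) and (b) they satisfy $|\ell_i|\le\sigma^2\le c$. Hence $l\pi_i=1+\ell_i-\mathrm{avg}(\ell_j)+O(\sigma^4)$, and $l\pi_i\in[1/2,2]$. If $|\mathrm{avg}(y_i)|\le\sigma^4$, it follows that

$$v=\hat\beta\sigma^2\langle\mathrm{avg}(y_ix_i),x_{l+1}\rangle+O(\sigma^4),\qquad z=(\mathrm{avg}(x_i),0)+O(\sigma^2). \tag{9}$$

By Lemma 1(a), with probability at least $1-\epsilon'$, the three averages used in each of (a) and (b) are within $c\gamma^2\le\sigma^4$ of their means.

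(a) The means are

$$\mathbb Ey_i=0,\qquad\mathbb Ey_ix_i=\frac{\alpha\bar\lambda}2(\mu_a-\mu_b),\qquad\bar\mu:=\mathbb Ex_i=\bar\lambda\sum_j\Pr(j_i=j)\mu_j .$$

So (9) gives $v=\vartheta\varphi+O(\sigma^4)$. We have $\|\bar\mu\|\ge\alpha\lambda_*\hat\beta/\sqrt2\ge\Gamma$. Hence (9) also gives alignment with $\bar\mu$, and $\|\bar x\|\ge3\Gamma/4\ge\gamma$. Under the noise bound, $y\varphi\ge\lambda_*-\sqrt2\tau/\beta\ge\Delta$, so $yv\ge2\gamma-O(\sigma^4)\ge\gamma$.

(b) Here $\hat\beta=1/3$. We use $\mathrm{avg}(y_i)$ and the empirical frequency vectors of the $j_i$ and of the $k_i$. By (3),

$$\langle x_i,x_{l+1}\rangle=\hat\beta^2\lambda_i\lambda_{l+1}\mathbb 1[j_i=j_{l+1}]+\hat\beta^2\kappa_i\kappa_{l+1}\mathbb 1[k_i=k_{l+1}]+O(\tau/R).$$

Demonstrations with $j_i=j_{l+1}$ have $y_i=y$ and frequency at least $\alpha/2-c\gamma^2$. Each irrelevant pattern has frequency at most $1/M_2+c\gamma^2$. Thus (9) gives

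$$yv\ge\sigma^2\hat\beta^3\alpha\lambda_*^2/2-O(\sigma^4)\ge\gamma .$$

Projecting on $\mu_a$ gives $\|\bar x\|\ge\hat\beta\lambda_*(\alpha/2-c\gamma^2)/2-\tau/R\ge\gamma$.

Apart from the noise, the coefficient of each pattern in $\bar x$ is at most twice its frequency in absolute value. The distance from $\bar x$ to the span of $J$ is therefore at most

$$(M_1-2)^{-1/2}+M_2^{-1/2}+2c\gamma^2+\tau/R\le\gamma^2/100 .$$

(c) Again $\hat\beta=1/3$. By the Chernoff bound, each of $a,b$ occurs at least $\alpha l/4$ times, except with probability $2e^{-\alpha l/16}\le\epsilon'$. Except with probability $l/M_2$, no demonstration has $k_i=k_{l+1}$.

On these events, the logits of demonstrations with $j_i=j_{l+1}$ exceed all other logits by at least $\delta^2(\lambda_*^2\beta^2-8\tau\beta)\ge\delta^2\beta^2\lambda_*^2/2$. The other demonstrations therefore have total weight at most

$$(4/\alpha)e^{-\delta^2\beta^2\lambda_*^2/2}\le c\lambda_*^2.$$

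It follows that $yv\ge(1-2c)/3\ge\gamma$ and $\|\bar x\|\ge\lambda_*(1-c)/3-\tau/R\ge\gamma$. The distance from $\bar x$ to the span of $J$ is at most $c\lambda_*^2+\tau/R\le\gamma^2/100$. ∎

### B.2 Proof of Lemma 3

Condition (R1) follows from Lemma 1(c) and $\epsilon_b\le1/4$.

For (R2), the independent variables $ma_r\mathrm{Relu}(\langle g_r,z\rangle)$ have moment generating function at most $\mathbb E\cosh(u\langle g,z\rangle)\le e^{u^2/2}$. So (R2) fails with probability at most $2e^{-m\iota^2/2}$.

Conditions (R3) and (R4) follow from Hoeffding's inequality. For (R3), each index qualifies with probability at most $0.8\chi$, and $0.2\chi\ge\iota$.

The function in (R5) is 1-Lipschitz in $g_r$ and has mean at most 1. By Lemma 1(b), (R5) fails with probability at most $me^{-m/2}\le2e^{-m/4}$. A union bound over prompts and pairs of prompts finishes the proof. ∎

### B.3 Proof of Lemma 4

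Put $\bar\sigma=1+\sigma$ and $\varrho=\bar\sigma^2A_*\sqrt m\,\epsilon_b$. By (4),

$$\varrho\le c\zeta,\qquad\omega\ge24A_*^2/\zeta,\qquad\xi\ge1/\bar\sigma .$$

Sample $n$ changes each of $K,Q,V$ by $(\epsilon_b^2/\xi^2)c_ny^n$ times the corresponding gradient of $F$. For $W_O$, the factor is smaller by $R^2\ge1$.

Let $u_r^{(t)}$ be row $r$ of $U^{(t)}=W_O^{(t)}V^{(t)}$. Write $\tilde\pi_i$ for the current attention weights and $\tilde z=\sum_i\tilde\pi_ip_i$. For sample $n$, these are evaluated at time $t(n)$. Let $I_{r,n}$ indicate that neuron $r$ is active on that sample. The vector $d_n=(a_rI_{r,n})_r$ has norm at most $m^{-1/2}$.

We prove by induction on $t$ that

$$\begin{gathered}\|K^{(t)}-K^{(0)}\|,\ \|Q^{(t)}-Q^{(0)}\|\le\frac1{10\bar\sigma},\qquad\|V^{(t)}-V^{(0)}\|\le1,\\ \|W_O^{(t)}-W_O^{(0)}\|\le\xi,\qquad\|u_r^{(t)}-u_r^{(0)}\|\le2A_*.\end{gathered} \tag{10}$$

Assume (10) at all times before $t$. At those times $\|K\|,\|Q\|,\|V\|\le\bar\sigma$. Every logit has moved by at most $1/5$, so $\tilde\pi_i\le2\pi_i$. By (R1), $\|W_O^{(0)}\|\le\frac32\xi\sqrt{m_b}$, so $\|W_O\|\le3\xi\sqrt{m_b}$.

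**Value and output matrices.** The gradients are $\nabla_VF=W_O^\top d_n\tilde z_n^\top$ and $\nabla_{W_O}F=d_n(V\tilde z_n)^\top$. Summing the updates gives

$$\|V^{(t)}-V^{(0)}\|\le\frac{3A_*\epsilon_b}\xi\le3\varrho,\qquad\|W_O^{(t)}-W_O^{(0)}\|\le\frac{A_*\epsilon_b^2\bar\sigma}{\xi^2}\le\frac{\varrho^2}{\bar\sigma}\le\xi .$$

Let $G_n=W_O^{(0)}W_O^{(t(n))\top}/(\xi^2m_b)$. By (R1) and (10), $\|G_n-I\|\le7\epsilon_b$. We have the exact identity

$$U^{(t)}-U^{(0)}=(W_O^{(t)}-W_O^{(0)})V^{(t)}+m\sum_{t(n)<t}c_ny^nG_nd_n\tilde z_n^\top .$$

The first term has norm at most $\varrho^2$. Replacing each $G_n$ by $I$ costs at most $7A_*\sqrt m\,\epsilon_b\le7\varrho$. Hence

$$u_r^{(t)}=\omega g_r+ma_r\sum_{t(n)<t}c_ny^nI_{r,n}\tilde z_n+O(\varrho). \tag{11}$$

This proves the last bound in (10).

**Key and query matrices.** Put $o_i=d_n^\top Up_i$. The derivative of $F$ in the $i$th logit is $\tilde\pi_i(o_i-\sum_j\tilde\pi_jo_j)$. By (R5) and (10),

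$$\sum_i\tilde\pi_i|o_i|\le4\omega\sqrt m+2A_*\le5\omega\sqrt m .$$

So the gradients in $K$ and $Q$ have norm at most $10\bar\sigma\omega\sqrt m$. Each of these matrices has therefore moved by at most

$$\frac{10A_*\epsilon_b^2\sigma^2\bar\sigma\sqrt m}\omega\le\frac{10\epsilon_K}{\bar\sigma},\qquad\text{where }\epsilon_K=\frac{\varrho^2}{A_*\omega\sqrt m}.$$

This closes the induction. The left side is at most $\sigma\bar\sigma^2m^{3/2}/m_b$, as claimed. Also, on every prompt, $|F|\le\max_r\|u_r^{(t)}\|\le\frac32\omega\sqrt{m_b}+2A_*\le2\omega\sqrt{m_b}$.

**Preactivations.** At all times up to $t$, the logits have moved by $O(\epsilon_K)$, so $|\tilde\pi_i-\pi_i|=O(\epsilon_K)\pi_i$. For a prompt in the list, (R5) gives

$$\|\tilde z-z\|=O(\epsilon_K),\qquad|\omega\langle g_r,\tilde z-z\rangle|=O(\epsilon_K\omega\sqrt m)=O(\varrho).$$

Combining this with (11),

$$b_r:=\langle u_r^{(t)},\tilde z\rangle-\omega\langle g_r,z\rangle=ma_r\sum_{t(n)<t}c_ny^nI_{r,n}\langle z_n,z\rangle+O(\varrho). \tag{12}$$

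The error term is at most $\zeta/4$. If $\|z\|\ge\zeta$, then $|b_r|\le2A_*\|z\|=\omega\chi\|z\|$. So only the at most $\chi m$ neurons counted in (R3) can have a different activation from the initial one. The same statement holds for $P^n$ at time $t(n)$.

**The output.** We have $F=\sum_ra_r\mathrm{Relu}(\omega\langle g_r,z\rangle+b_r)$. We pass from $F$ to $f_t(z)$ in five steps.

1. Linearize each ReLU at $\omega\langle g_r,z\rangle$. This costs at most $2A_*\chi$.
2. Drop the initial output. By (R2), this costs at most $\omega\iota=\zeta/4$.
3. Drop the error term in (12). This costs at most $\zeta/4$.
4. Replace $I_{r,n}$ by $\mathbb 1[\langle g_r,z_n\rangle>0]$. This costs at most $A_*\chi$.
5. Replace the fraction of jointly active neurons by $H(z_n,z)$. By (R4), this costs at most $A_*\iota$.

Since $3A_*\chi\le\zeta/4$ and $A_*\iota\le\zeta/4$, the total is at most $\zeta$. ∎

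### B.4 Proof of Lemma 5

We use Novikoff's argument [10] inside an induction. If the claim holds at time $t$, then Lemma 4 applies. Every $n\in\mathcal B_t$ with $c_n>0$ thus has $y^nf_t(z_n)\le1+\zeta$. Since $A_{t+1}-A_t\le h$,

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+(2+2\zeta+h/2)(A_{t+1}-A_t)\le3A_{t+1}.$$

The constant function $g\mapsto e$ has norm 1, and its inner product with $\Phi(z_n)$ is $v_n/2$. Goodness gives $\|\theta_{t+1}\|\ge\gamma A_{t+1}/2$. The two bounds together imply $A_{t+1}\le12\gamma^{-2}$. ∎

### B.5 Proof of Lemma 6

By symmetry, the labels $y^n$ are independent fair signs after the conditioning. Lemmas 4 and 5 hold for every outcome of these signs.

Let $z_n^+$ belong to the version of sample $n$ with label $+1$. With $t=t(n)$, put

$$E_n=\tfrac12\big(f_t(z_n^+)+f_t(Sz_n^+)\big)=\langle\theta_t^e,\Phi^e(z_n)\rangle,\qquad D_n=\tfrac12\big(f_t(z_n^+)-f_t(Sz_n^+)\big).$$

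Both are determined before $y^n$ is revealed. By Lemma 5, $E_n^2\le18\gamma^{-2}$. By Lemma 4, for either value of $y^n$, the margin $y^nF$ is within $\zeta$ of $D_n+y^nE_n$.

Let $X_n=\mathbb 1[c_n>0](y^nE_n-\zeta)$ and $u=\zeta\gamma^2/9$. We claim that $\mathbb E[e^{uX_n}\mid y^1,\dots,y^{n-1}]\le1$. There are three cases.

- If neither value of $y^n$ causes an update, then $X_n=0$.
- If only the value $s$ causes an update, then $D_n+sE_n-\zeta<1\le D_n-sE_n+\zeta$. Hence $sE_n<\zeta$, and $X_n\le0$ for both values.
- If both values cause an update, the expectation is $e^{-u\zeta}\cosh(uE_n)\le\exp(-u\zeta+9u^2\gamma^{-2})=1$.

By Lemma 1(d), with probability at least $1-\rho/4$, all partial sums of the $X_n$ are at most $u^{-1}\log(4/\rho)$. Expanding the square gives

$$\|\theta_{t+1}^e\|^2\le\|\theta_t^e\|^2+2\sum_{n\in\mathcal B_t}c_ny^nE_n+\frac h2(A_{t+1}-A_t).$$

Since $c_ny^nE_n=wX_n+\zeta c_n$, summing over time yields

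$$\|\theta_t^e\|^2\le\Big(2\zeta+\frac h2\Big)A_t+\frac{18w\log(4/\rho)}{\zeta\gamma^2}\le\frac52\zeta A_t+\frac\zeta2 .$$

This is at most $3\zeta A_t$ when $A_t\ge1$. ∎

### B.6 Proof of Lemma 7

(a) We may assume $z,z'\ne0$. We have $\|z-Sz\|=2|v|$ and $\angle(z,Sz)=2\arcsin(|v|/\|z\|)\le\pi|v|/\|z\|$. By $H\le1/2$ and the triangle inequality for angles,

$$|\mathcal K(z,z')-\mathcal K(Sz,z')|\le|v|+\|z\|\frac{\angle(z,Sz)}{2\pi}\le\frac32|v| .$$

(b) Both $z$ and $Sz$ make an angle of at most $\arcsin(1/4)<\pi/12$ with $(\bar\mu,0)$, and likewise for $z'$ and $(\bar\mu',0)$. Hence the cosines of $\angle(z,z')$ and $\angle(Sz,z')$ are at least $-1/2$. They differ by $2vv'/(\|z\|\|z'\|)$.

Write $\mathcal K(z,z')=\|z\|\|z'\|\,\mathcal G(\cos\angle(z,z'))$, where $\mathcal G(u)=u/4+u\arcsin(u)/(2\pi)$. The derivative

$$\mathcal G'(u)=\frac14+\frac1{2\pi}\Big(\arcsin u+\frac u{\sqrt{1-u^2}}\Big)$$

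is increasing on $(-1,1)$, and $\mathcal G'(-1/2)=\frac16-\frac1{2\pi\sqrt3}>\frac1{14}$. The mean value theorem gives the claim.

(c) Let $X=\langle\bar x,\bar x'\rangle$. Goodness gives $yy'vv'=|vv'|$, so $yy'\mathcal K\ge|vv'|H-|X|/2$.

By Cauchy–Schwarz, $\|z\|\|z'\|\ge\|\bar x\|\|\bar x'\|+|vv'|$. Using $\pi-u\ge1+\cos u$ on $[0,\pi]$,

$$H\ge\frac{\|z\|\|z'\|+vv'+X}{2\pi\|z\|\|z'\|}\ge\frac{\|\bar x\|\|\bar x'\|-|X|}{2\pi\|z\|\|z'\|}.$$

A good prompt has $|v|\|\bar x\|/\|z\|\ge\min\{|v|,\|\bar x\|\}/\sqrt2\ge\gamma/\sqrt2$. Therefore

$$yy'\mathcal K(z,z')\ge\frac{\gamma^2}{4\pi}-\Big(\frac12+\frac1{2\pi}\Big)|X|\ge\frac{\gamma^2}{14}-|X|.\qquad∎$$

## C Related works

**Optimization and generalization of neural networks.** Lemma 4 belongs to the tangent-kernel and lazy-training line of work [7, 8], and $H$ is the arc-cosine kernel of order zero up to a constant factor [11]. The combination of few activation changes with a perceptron argument at small width follows Ji and Telgarsky [9]. Nitanda and Suzuki [16] turn concentration of SGD iterates into exponentially small classification error, and [3] builds on their method. Symmetries of the data are known to be preserved by infinite-width dynamics [14, 15]. Lemma 6 bounds the loss of symmetry along a single run of unregularized SGD at finite width.

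**Theory of in-context learning.** The closest results are [1, 2, 3], and our model and training procedure are those of [1]. Softmax attention without a nonlinear MLP is analyzed in [6], and under distribution shift in [21]. The view of softmax attention as a weighted vote over neighbors appears, for example, in [23]. The statistic $\langle\mathrm{avg}(y_ix_i),x_{l+1}\rangle$ in (9) is familiar from linear attention on Gaussian mixtures, where generalization and optimality results are available [17, 18, 19, 20]. Turnbull and Simon [22] study kernel methods that perform ICL without feature learning. Our results concern the jointly trained softmax–ReLU network, for which we obtain a dimension-free sample complexity and the exact threshold for centered bounded noise.
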